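# The Effective Dimension of Bayesian Inverse Reinforcement Learning with Gaussian and Uniform Priors

Claude

*Autonomous unpublished manuscript*

A PREPRINT

## Abstract

Bayesian inverse reinforcement learning (IRL) is commonly judged by the expected value difference (EVD) of rewards drawn from the posterior. Kernel density Bayesian IRL aims at the posterior defined by the true likelihood, but its consistency theorem says neither how many demonstrations that posterior needs nor how much it gains over cheaper methods. We study both questions in an arbitrary known environment with an optimal expert, rewards linear in bounded features, and a Gaussian or uniform prior. EVD is normalized by the horizon and averaged over the prior. We introduce an effective dimension $d_\varepsilon$ of the environment and prior. If a demonstration carries at most $b$ nats, the exact posterior needs at least $d_\varepsilon/(2b)$ demonstrations to reach EVD $\varepsilon\le1$, and $\widetilde O((1+d_\varepsilon)/\varepsilon^2)$ suffice to reach $3\varepsilon$. Kernel feature matching attains the same upper bound with one forward solve per demonstration. Hence, whenever the exact posterior reaches $\varepsilon$ with $n$ demonstrations, feature matching reaches $3\varepsilon$ with $\widetilde O(nb/\varepsilon^2)$. For Gaussian priors, randomization replaces 3 by any constant above 1. If one-way functions secure against circuits exist, there are environments in which every efficient method must pay an overhead of order $b/\varepsilon^2$, even after unlimited training.

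## 1 Introduction

An observer who sees an agent act can ask what the agent is trying to achieve. Inverse reinforcement learning (IRL) poses this question in a Markov decision process (MDP). Many rewards explain the same behavior, so Bayesian IRL answers with a posterior distribution [16]. In applications such as clinical care, demonstrations are scarce. Solving the MDP for a candidate reward, which we call a *forward solve*, is also expensive.

Mandyam et al. [11] argue that the posterior should use the true likelihood of a state-action pair, in place of the usual loss built from value functions. Their method, KD-BIRL, estimates this likelihood from training tasks with known rewards. They give a consistency theorem, and they compare methods empirically by the expected value difference (EVD) of posterior samples and by the number of forward solves.

However, two questions about the target of this program remain open. The first is how many demonstrations the exact posterior needs in a given environment. The number of reward parameters is a poor guide, because most parameters may have little effect on the expert's return. The second is how much is lost by ignoring the true likelihood. The posterior can extract information from every detail of behavior, so it is conceivable that its advantage grows polynomially with the size of the environment.

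We address both questions with one geometric quantity. Throughout, the dynamics are known, the expert is optimal, rewards are linear in bounded features, and the prior is Gaussian or uniform. EVD is normalized and averaged over the prior, $\varepsilon\le1$, and $b$ bounds the information in one demonstration. Our contributions are as follows.

1. We define an effective dimension $d_\varepsilon$ (Section 3). In every environment, the exact posterior needs at least $d_\varepsilon/(2b)$ demonstrations for EVD $\varepsilon$, and $\widetilde O((1+d_\varepsilon)/\varepsilon^2)$ suffice for EVD $3\varepsilon$ (Section 4).
2. We prove that the upper bound holds for any method that matches the expert's features to sampling accuracy. If the posterior reaches $\varepsilon$ with $n$ demonstrations, kernel feature matching reaches $3\varepsilon$ with $\widetilde O(nb/\varepsilon^2)$ demonstrations and forward solves. For Gaussian priors, the factor 3 can be brought arbitrarily close to 1, and a log-concave Gibbs posterior also attains the factor 3 (Section 4).
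3. For state-action demonstrations, we show that both bounds in item 1 are attained, the upper one up to logarithms. If one-way functions secure against circuits exist, efficient methods cannot avoid the overhead $b/\varepsilon^2$ in general (Section 5).

Here $\widetilde O$ hides logarithmic factors. They involve the number of features only for the uniform prior.

## 2 Preliminaries

### 2.1 Background: Bayesian IRL with the true likelihood

Consider an MDP with states $\mathcal S$, actions $\mathcal A$, known transitions, a known initial distribution, and discount $\gamma<1$. Rewards have the form $R_\theta(s,a)=\langle\theta,\phi(s,a)\rangle$, where $\phi(s,a)\in\mathbb R^d$ has Euclidean norm $|\phi(s,a)|\le1$.

A policy $\pi$ has occupancy measure $\mu_\pi=(1-\gamma)\sum_t\gamma^t\,\mathrm{Law}(s_t,a_t)$ and feature expectation $x_\pi=\int\phi\,d\mu_\pi$. Its normalized value is $\langle\theta,x_\pi\rangle$. The feature expectations of all randomized policies form a convex subset $K$ of the unit ball. We assume that $K$ is closed, as it is in every finite MDP. Write $h(\theta)=\max_{x\in K}\langle\theta,x\rangle$. A forward solve returns an optimal policy $\pi_\theta$ and its feature expectation $x(\theta)$, using a fixed measurable rule for ties.

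The prior $\Pi$ is one of the following.

- **Gaussian:** $\Pi=\mathcal N(0,I_d)$. We set $\Lambda=1$. In a finite MDP, a suitable $\phi$ gives any centered Gaussian reward prior with variances at most 1.
- **Uniform:** $\Pi=\mathrm{Unif}[-\frac12,\frac12]^d$. We set $\Lambda=\sqrt{32\log(2ed)}$. With state indicators as features, this is the prior on $[0,1]^{\mathcal S}$ used in [11], shifted by a constant.

The expert has reward $\theta^\star\sim\Pi$ and feature expectation $X=x(\theta^\star)$. Given $\theta^\star$, demonstrations $(s_i,a_i)$ are independent draws from the true likelihood $p(\cdot\mid\theta^\star)=\mu_{\pi_{\theta^\star}}$. For a random $\hat x\in K$, define

$$\mathrm{EVD}(\hat x)=\mathbb E\langle\theta^\star,X-\hat x\rangle .$$

The EVD of a random reward $\hat\theta$ is that of $x(\hat\theta)$. We write $\varepsilon_n$ for the EVD of a draw from the exact posterior given $n$ demonstrations.

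For a random vector, let $\|U\|=(\mathbb E|U|^2)^{1/2}$. The mean $\bar\phi$ of the features of $N$ demonstrations satisfies

$$\mathbb E[\bar\phi\mid\theta^\star]=X,\qquad\|\bar\phi-X\|^2\le1/N.\tag{1}$$

Let $b\ge1$ bound the mutual information between $\theta^\star$ and one demonstration. By conditional independence, $n$ demonstrations carry at most $nb$ nats. In a finite MDP we may take $b=\max\{1,\log|\mathcal S\times\mathcal A|\}$.

Section 4 uses only (1) and this information bound. It therefore also covers demonstrations that are whole episodes of length $H$, with features and rewards averaged over the episode. Known transitions carry no information about $\theta^\star$, so in that case $b=\max\{1,H\log|\mathcal A|\}$ works even on infinite state spaces.

### 2.2 Previous Work

Much work on Bayesian IRL reduces the cost of inference [3, 4, 11]. The closest guarantee to ours is the consistency theorem of [11], which has no rate.

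Finite-sample results mostly concern other methods. The feature-matching argument of Abbeel and Ng [1] bounds EVD by the norm of the reward times the feature error. In our setting this requires order $d/\varepsilon^2$ demonstrations. Syed and Schapire [19] obtain logarithmic dependence on $d$ for rewards of bounded $\ell_1$ norm, but draws from our priors have $\ell_1$ norm of order $d$. Imitation learning has minimax bounds in terms of the number of states or the size of a policy class [6, 15]. Schlaginhaufen and Kamgarpour [18] prove fast rates for entropy-regularized IRL under a curvature assumption, with a local lower bound on parameter error. To our knowledge, no earlier result bounds the posterior's EVD sample complexity from both sides in each environment, or compares an efficient method with that posterior at a dimension-free overhead. Jalal et al. [9] give a prior-by-prior analysis of posterior sampling for a different problem, compressed sensing.

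Our tools have several sources. The quantity $d_\varepsilon$ is an averaged, approximate version of the statistical dimension of a tangent cone [2]. Penalized widths govern least squares under convex constraints [5], and Pathak and Zhivotovskiy [14] express widths as integrals of projection errors. Zadik [21] compares least squares with the Bayes estimator and applies the I-MMSE identity; Lemma 4.3 localizes that idea. Controlling correlations by mutual information follows [17]. Algorithm 1 with $\sigma=0$ is the Frank–Wolfe form [22] of the method of [1], and kernel feature matching appears in [10]. Our contribution is its comparison with the posterior.

## 3 Methods

### 3.1 The effective dimension

Let $Z\sim\Pi$ be independent of the expert. For $\sigma>0$, define

$$\Psi(\sigma)=\mathbb E\max_{x\in K}\Big\{\langle Z,x-X\rangle-\frac{|x-X|^2}{2\sigma}\Big\}.\tag{2}$$

This measures how much an unrelated reward can gain by changing the expert's behavior slightly.

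**Definition 3.1.** For $\varepsilon\ge0$, the *effective dimension* $d_\varepsilon$ is the least $D\ge0$ such that $\Psi(\sigma)\le\varepsilon+\sigma D/2$ for all $\sigma>0$.

Since $\Psi(\sigma)\le\sigma\mathbb E|Z|^2/2$, we have $d_\varepsilon\le d$. The maximizer in (2) is the projection $P_K(X+\sigma Z)$. Thus $\Psi$ can be estimated on simulated tasks by convex optimization, without evaluating a likelihood.

The definition has a simple meaning at $\varepsilon=0$. As $\sigma\downarrow0$, the sets $(K-X)/\sigma$ increase to fill the tangent cone of $K$ at $X$. It follows that $d_0$ is the mean squared distance from $Z$ to the polar cone, which consists of the rewards for which the expert is optimal.

### 3.2 Kernel feature matching

**Algorithm 1** Kernel feature matching

1. **Input:** $N$ demonstrations and a noise level $\sigma\ge0$.
2. Draw $G\sim\mathcal N(0,I_d)$. Set $y=\bar\phi+\sigma G$ and $x_0=0$.
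3. For $t=0,\dots,N-1$, set $\theta_t=y-x_t$ and $x_{t+1}=x_t+\frac2{t+2}\big(x(\theta_t)-x_t\big)$.
4. **Output:** the reward $\theta_t$ with probability $\frac{2(t+1)}{N(N+1)}$.

When $\sigma=0$ and $t\ge1$, the reward $R_{\theta_t}$ is a difference of kernel-smoothed densities, one for the expert and one for the current apprentice. The kernel is $\langle\phi(\cdot),\phi(\cdot)\rangle$. The algorithm makes $N$ forward solves, so it runs in polynomial time on finite MDPs.

Given $y$, the mean feature expectation of the output is $x_N$, so its EVD is $\mathrm{EVD}(x_N)$. The standard Frank–Wolfe estimate (Appendix A.3) gives

$$|x_N-P_K(y)|\le4/\sqrt N.\tag{3}$$

## 4 Theoretical guarantees

We repeatedly use a consequence of Talagrand's transport inequality (Appendix A.1). For any random element $V$, there is a vector $Z$, on an enlarged probability space, such that

$$Z\sim\Pi,\qquad Z\text{ is independent of }V,\qquad\|\theta^\star-Z\|^2\le2I(\theta^\star;V).\tag{4}$$

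We begin with the lower bound. Call $\hat x$ *calibrated* if it has the same marginal law as $X$. The feature expectation of an exact posterior draw is calibrated.

**Theorem 4.1.** *Under either prior, if $\hat x$ is calibrated and $\mathrm{EVD}(\hat x)\le\varepsilon$, then $d_\varepsilon\le2I(\theta^\star;\hat x)$. In particular, $\varepsilon_n\le\varepsilon$ implies $d_\varepsilon\le2nb$.*

*Proof.* Apply (4) with $V=\hat x$. For every $x\in K$,

$$\langle Z,x-\hat x\rangle-\frac{|x-\hat x|^2}{2\sigma}\le\langle\theta^\star,x-\hat x\rangle+\frac\sigma2|Z-\theta^\star|^2\le\langle\theta^\star,X-\hat x\rangle+\frac\sigma2|Z-\theta^\star|^2.$$

The pair $(Z,\hat x)$ has the law of the pair in (2). Maximizing over $x$ and taking expectations gives $\Psi(\sigma)\le\varepsilon+\sigma I(\theta^\star;\hat x)$. The last claim follows by data processing. □

Taking $\hat x=X$ shows that $d_0$ is at most twice the entropy of $X$. The theorem also limits the reuse of training tasks. A choice among $k$ tasks drawn independently of $\theta^\star$ carries at most $\log k$ nats. A calibrated rule that returns one of them therefore needs $k\ge e^{d_\varepsilon/2}$ to reach EVD $\varepsilon$.

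For the upper bound, we first record how $d_\varepsilon$ controls the gain of an independent reward.

**Lemma 4.2.** *Let $D\ge d_\varepsilon$, let $X'$ have the law of $X$, and let $Z\sim\Pi$ be independent of $X'$. Every random $x\in K$ satisfies*

$$\mathbb E\langle Z,x-X'\rangle\le\varepsilon+\sqrt D\,\|x-X'\|.\tag{5}$$

*If $G\sim\mathcal N(0,I_d)$ is independent of $X'$, and $x\in K$ is a function of $(X',G)$, then*

$$\mathbb E\langle G,x-X'\rangle\le\Lambda\big(\varepsilon+\sqrt D\,\|x-X'\|\big).\tag{6}$$

*Proof.* By (2), the left side of (5) is at most $\varepsilon+\sigma D/2+\|x-X'\|^2/(2\sigma)$. Taking the infimum over $\sigma$ proves (5), and hence (6) for the Gaussian prior.

For the uniform prior, we use the usual comparison between Gaussians and random signs. Given $(X',G)$, draw independent signs $\zeta_i$ with means $G_i/|G|_\infty$. Let $Z_i=\zeta_iT_i$, where the $T_i$ are fresh independent uniform variables on $[0,\frac12]$. Then

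$$G=4|G|_\infty\,\mathbb E[Z\mid X',G].$$

Given $|G|_\infty$, the law of $G$ is invariant under coordinate sign changes. Under this conditioning, $Z$ therefore has law $\Pi$ and is independent of $X'$. Apply (5) conditionally on $|G|_\infty$, multiply by $4|G|_\infty$, and take expectations. Cauchy–Schwarz gives (6), because $16\,\mathbb E|G|_\infty^2\le32\log(2ed)=\Lambda^2$. □

The difficulty is that $\theta^\star$ is not independent of $X$, and $X$ may reveal a great deal about it. The next lemma provides a noisy observation that locates $X$ while revealing little.

**Lemma 4.3.** *Let $D\ge d_\varepsilon$, and let $G$ be an independent standard Gaussian vector. Put $Y_\sigma=X+\sigma G$ and $L(\sigma)=\|P_K(Y_\sigma)-X\|^2$. For $0<\sigma\le1$,*

$$L(\sigma)\le2\Lambda\varepsilon\sigma+\Lambda^2D\sigma^2,\qquad I(\theta^\star;Y_\sigma)\le\frac{2\Lambda\varepsilon}\sigma+\Lambda^2D\log\frac1\sigma+\frac12.$$

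*Proof.* Let $u=P_K(Y_\sigma)-X$. Since $X\in K$, the optimality condition for the projection gives $|u|^2\le\sigma\langle G,u\rangle$. By (6),

$$L(\sigma)\le\sigma\Lambda\varepsilon+\sigma\Lambda\sqrt{DL(\sigma)}\le\sigma\Lambda\varepsilon+\tfrac12\sigma^2\Lambda^2D+\tfrac12L(\sigma).$$

This proves the first bound. The posterior mean of $X$ given $Y_v$ has mean squared error at most $\min\{L(v),1\}$, by comparison with the estimators $P_K(Y_v)$ and $0$. Data processing and the I-MMSE identity (Appendix A.2) give

$$I(\theta^\star;Y_\sigma)\le I(X;Y_\sigma)\le\int_\sigma^1\frac{L(v)}{v^3}\,dv+\int_1^\infty\frac{dv}{v^3}.$$

Substituting the first bound completes the proof. □

We can now prove our main inequality. Cauchy–Schwarz converts a feature error $\delta$ into an EVD bound of $\delta\sqrt d$. The theorem replaces $d$ by the effective dimension, even when the error is chosen with knowledge of the true reward.

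**Theorem 4.4.** *Take either prior. Let $D\ge\max\{1,d_\varepsilon\}$ and $0<\delta\le1$. Let $\hat x\in K$ be any random vector with $\|\hat x-X\|\le\delta$, and put $\Delta=\Lambda\delta\sqrt D$. Then*

$$\mathrm{EVD}(\hat x)\le2\varepsilon+6\sqrt{\varepsilon\Delta}+5\Delta\sqrt{\log(eD/\delta^2)}.\tag{7}$$

*In particular, for $0<\varepsilon\le1$ we have $\mathrm{EVD}(\hat x)\le3\varepsilon$ whenever*

$$\|\hat x-X\|^2\le\frac{10^{-4}\varepsilon^2}{\Lambda^2D\ell},\qquad\ell=\log\frac{e\Lambda D}\varepsilon.\tag{8}$$

*Proof.* Set $\sigma=\delta/\sqrt D$ and $Y=Y_\sigma$. Apply (4) with $V=Y$ to obtain $Z$. Using fresh randomness, draw $X'$ from the conditional law of $X$ given $Y$. Then $X'$ has the law of $X$, the vector $Z$ is independent of $(Y,X')$, and

$$\|X-X'\|^2=2\|X-\mathbb E[X\mid Y]\|^2\le2L(\sigma).$$

Decompose

$$\langle\theta^\star,X-\hat x\rangle=\langle Z,X-X'\rangle+\langle-Z,\hat x-X'\rangle+\langle\theta^\star-Z,X-\hat x\rangle.$$

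The prior is symmetric, so (5) applies to each of the first two terms. Use $\|\hat x-X'\|\le\delta+\|X-X'\|$ in the second, and Cauchy–Schwarz in the third. This yields

$$\mathrm{EVD}(\hat x)\le2\varepsilon+2\sqrt{2DL(\sigma)}+\delta\sqrt D+\sqrt{2\delta^2I(\theta^\star;Y)}.$$

By Lemma 4.3 and the choice of $\sigma$,

$$DL(\sigma)\le2\varepsilon\Delta+\Delta^2,\qquad2\delta^2I(\theta^\star;Y)\le4\varepsilon\Delta+\Delta^2\log(eD/\delta^2).$$

Subadditivity of the square root and $2\sqrt2+2<5$ give (7).

For the last claim, take $\delta^2$ equal to the bound in (8). Then $\Delta=\varepsilon/(100\sqrt\ell)$ and $\log(eD/\delta^2)\le3\ell+\log10^4\le13\ell$. The last two terms of (7) sum to less than $0.8\varepsilon$. □

Theorems 4.1 and 4.4 involve the same quantity. Success of the posterior forces the dimension to be small, and a small dimension forces feature matching to succeed.

**Theorem 4.5.** *Take either prior and $0<\varepsilon\le1$. There is a universal constant $C$ such that the following hold in every environment of Section 2.1.*

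1. *The exact posterior needs at least $d_\varepsilon/(2b)$ demonstrations to have EVD at most $\varepsilon$.*
2. *Let $D\ge\max\{1,d_\varepsilon\}$. With $N\ge C\Lambda^2D\varepsilon^{-2}\log(e\Lambda D/\varepsilon)$ demonstrations, both the exact posterior and Algorithm 1 with $\sigma=0$ have EVD at most $3\varepsilon$.*
3. *If $\varepsilon_n\le\varepsilon$ for some $n\ge1$, then part 2 holds with $D=2nb$.*

*Proof.* Parts 1 and 3 follow from Theorem 4.1. For part 2, projection is nonexpansive, so (1) and (3) give $\|x_N-X\|\le5/\sqrt N$. For a posterior draw $\hat\theta$, the vectors $x(\hat\theta)$ and $X$ are independent and identically distributed given the data. Hence $\|x(\hat\theta)-X\|^2\le2\|\bar\phi-X\|^2\le2/N$. Both errors satisfy (8) when $C=25\cdot10^4$. □

Algorithm 1 with $\sigma=0$ does not need to know $n$, $\varepsilon$, or $d_\varepsilon$. If a bound on $d_\varepsilon$ is available, a random noise level makes the loss in accuracy arbitrarily small.

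**Theorem 4.6.** *Take the Gaussian prior, $0<\varepsilon\le1$, $0<\tau\le\frac12$, and $D\ge\max\{1,d_\varepsilon\}$. Let $\sigma_0\in(0,1)$ solve $3\sigma_0D\log(e/\sigma_0)=\tau\varepsilon$. Run Algorithm 1 with $\sigma=\sigma_0U^{10}$, where $U\sim\mathrm{Unif}[\tau,1]$. Its EVD is at most $(1+5\tau)\varepsilon$ provided*

$$N\ge\frac{79}{\sigma_0\tau^{11}\varepsilon}=O\Big(\frac D{\tau^{12}\varepsilon^2}\log\frac{eD}{\tau\varepsilon}\Big).$$

*If $\varepsilon_n\le\varepsilon$ for some $n\ge1$, one may take $D=2nb$.*

*Proof.* The maximizer in (2) is unique, and $\Psi(0+)=0$. The envelope theorem therefore gives $\Psi(\sigma)=\int_0^\sigma\Psi'(v)\,dv$, with $\Psi'(v)=L(v)/(2v^2)$.

First fix $\sigma$. By (1) and (3), $r^2:=\|x_N-X\|^2\le2L(\sigma)+50/N$. Similarly, $\|P_K(\bar\phi+vG)-\bar\phi\|^2\le2L(v)+8/N$ for every $v>0$. The I-MMSE identity for $\bar\phi$ gives

$$J:=I(\theta^\star;y)\le2\int_\sigma^\infty\frac{L(v)}{v^3}\,dv+\frac4{N\sigma^2}.$$

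Construct $Z$ and $X'$ as in Theorem 4.4, with $y$ in place of $Y$. Since $x_N$ is a function of $y$, we have $\mathbb E\langle Z,x_N-X'\rangle=0$ and $\|X-X'\|^2\le2r^2$. The same decomposition, with (2) applied to its first term, gives

$$\mathrm{EVD}(x_N)\le\Psi(\sigma)+\frac{r^2}\sigma+r\sqrt{2J}\le\Psi(\sigma)+\frac{3r^2}{2\sigma}+\sigma J\le B(\sigma)+\frac{79}{N\sigma},$$

where

$$B(\sigma)=\Psi(\sigma)+6\sigma\Psi'(\sigma)+4\sigma\int_\sigma^\infty\frac{\Psi'(v)}v\,dv.$$

Suppose for the moment that $U$ is uniform on $[0,1]$. By Tonelli's theorem, $\mathbb EB(\sigma_0U^{10})=\int_0^\infty\Psi'(v)\,\omega(v)\,dv$, where

$$\omega(v)=\begin{cases}1-\big(1-\frac6{10}-\frac4{11}\big)(v/\sigma_0)^{1/10},&v\le\sigma_0,\\[2pt]\frac4{11}\,\sigma_0/v,&v>\sigma_0.\end{cases}$$

Thus $\omega(v)\le\min\{1,\sigma_0/v\}$. We have $\Psi(v)\le\varepsilon+vD/2$ for $v\le1$. For $v\ge1$ we have $\Psi(v)\le\Psi(1)+2$, because $K$ has diameter at most 2. Therefore

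$$\mathbb EB(\sigma_0U^{10})\le\sigma_0\int_{\sigma_0}^\infty\frac{\Psi(v)}{v^2}\,dv\le\varepsilon+3\sigma_0D\log(e/\sigma_0)=(1+\tau)\varepsilon.$$

Since $B\ge0$, conditioning on $U\ge\tau$ increases this expectation by at most a factor $1/(1-\tau)$. It also ensures $79/(N\sigma)\le\tau\varepsilon$. Finally, $\frac{1+\tau}{1-\tau}+\tau\le1+5\tau$. □

Exact posterior samples have a second useful property: they explain the expert. Because $\theta^\star$ and a posterior draw $\hat\theta$ are exchangeable, the expert's mean suboptimality under $\hat\theta$ is also $\varepsilon_n$. Both properties can be approximated by the Gibbs posterior

$$\Pi_\beta(d\theta)\propto\exp\big(-\beta[h(\theta)-\langle\theta,\bar\phi\rangle]\big)\,\Pi(d\theta).$$

This distribution is log-concave, and one forward solve evaluates its unnormalized density. Its loss is the optimal value minus the demonstrated reward, which differs from the loss in [16].

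**Theorem 4.7.** *Take the Gaussian prior, and suppose $\varepsilon_n\le\varepsilon$ for some $n\ge1$ and $0<\varepsilon\le1$. Put $D=2nb$ and $\beta=\sqrt{DN}$. A draw $\tilde\theta\sim\Pi_\beta$ based on $N$ demonstrations satisfies*

$$\mathbb E[h(\tilde\theta)-\langle\tilde\theta,X\rangle]\le\varepsilon_n+\sqrt{D/N}.$$

*Its EVD is at most $3\varepsilon$ when $N\ge CD\varepsilon^{-2}\log^2(eD/\varepsilon)$, for a universal constant $C$.*

*Proof.* Given the demonstrations, $\Pi_\beta$ minimizes

$$F(\nu)=\mathrm{KL}(\nu,\Pi)+\beta\,\mathbb E_\nu[h(\theta)-\langle\theta,\bar\phi\rangle].$$

Compare it with the conditional law, given $\theta^\star$, of an exact posterior draw based on $n$ fresh demonstrations. By (1) and exchangeability, $\mathbb EF(\Pi_\beta)\le nb+\beta\varepsilon_n$.

Let $\bar\theta$ and $\bar x$ be the means of $\theta$ and $x(\theta)$ under $\Pi_\beta$, and let $\xi=\bar\phi-X$. Since $x(\theta)=\nabla h(\theta)$ almost everywhere, integration by parts gives $\bar\theta=\beta(\bar\phi-\bar x)$. The transport inequality gives $\mathrm{KL}(\Pi_\beta,\Pi)\ge|\bar\theta|^2/2$. Completing the square, we obtain

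$$F(\Pi_\beta)\ge\frac{\beta^2}2|\bar x-X|^2-\frac{\beta^2}2|\xi|^2+\beta\,\mathbb E_{\Pi_\beta}[h(\theta)-\langle\theta,X\rangle].$$

Take expectations and write $\rho=\sqrt{D/N}$. Then

$$\frac\beta2\|\bar x-X\|^2+\mathbb E[h(\tilde\theta)-\langle\tilde\theta,X\rangle]\le\varepsilon_n+\frac D{2\beta}+\frac\beta{2N}=\varepsilon_n+\rho.$$

Both terms on the left are nonnegative. This proves the first claim and gives $\|\bar x-X\|^2\le2\rho(\varepsilon+\rho)/D$. For the stated $N$, condition (8) holds. The EVD of $\tilde\theta$ equals $\mathrm{EVD}(\bar x)$, so Theorem 4.4 completes the proof. □

## 5 A Hard Environment

Apart from logarithms, the bounds of Theorem 4.5 differ by a factor $b/\varepsilon^2$. We now show that the posterior can gain this whole factor while efficient methods cannot. Demonstrations in this section are independent state-action pairs.

An *efficient method* is a family of randomized circuits, of size polynomial in the description of the environment, that maps demonstrations to a reward or a policy. The circuits may depend arbitrarily on the environment. This allows unlimited training and forward solves in advance, provided the result has polynomial size.

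**Theorem 5.1.** *Assume that one-way functions secure against polynomial-size circuits exist. Fix either prior and $0<\varepsilon\le1/80$. There is a sequence of finite environments, with $m=2^q$ actions and description length polynomial in $m$, such that for all sufficiently large $q$:*

1. *the exact posterior has EVD at most $\varepsilon/100$ with $35m$ demonstrations;*
2. *any given efficient method has EVD greater than $\varepsilon$ with $N\le10^{-4}qm/\varepsilon^2$ demonstrations;*
3. *$d_\varepsilon\ge qm/72$.*

*In these environments $b=\log|\mathcal S\times\mathcal A|=\Theta(q)$.*

The idea is to let decisions with negligible stakes display a commitment to the decisions that matter. We combine a commitment in the style of Naor [12] with the simulation of circuits by MDPs, which goes back to [13].

*Proof.* Let $\kappa=\mathbb E|\theta_1^\star|\ge\frac14$. Choose a rational $\alpha$ with $4\varepsilon\le\alpha\kappa\le5\varepsilon$, so that $\alpha\le20\varepsilon\le\frac14$. Set

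$$\gamma=1-\alpha,\qquad M=qm,\qquad\lambda=q\lceil m^{1/4}\rceil,\qquad d=M+\lambda,\qquad\eta=2^{-M}.$$

*The commitment.* Take a pseudorandom generator $\mathcal G:\{0,1\}^\lambda\to\{0,1\}^{2\lambda+M}$ (Appendix A.4). We may assume that its first $2\lambda$ output bits determine the rest. Indeed, a random invertible linear map over $\mathbb F_2$ gives two distinct outputs the same prefix with probability less than $2^{-2\lambda}$. There are fewer than $2^{2\lambda}$ pairs, so some such map separates them all. Composing with it preserves pseudorandomness against circuits.

Let $(z,z')\in\{0,1\}^M\times\{0,1\}^\lambda$ record which coordinates of $\theta^\star$ are positive. Almost surely no coordinate is zero. Define

$$w=\mathcal G(z')\oplus(0^{2\lambda},z).$$

Cut $w$ into blocks of $q$ bits. Call the first $2\lambda/q$ blocks *heads* and the other $m$ blocks *bodies*. The heads and any one body determine the corresponding $q$ bits of $z$.

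*The environment.* Actions are strings in $\{0,1\}^q$, and ties are broken lexicographically. Let $V$ denote the optimal value function. There are four kinds of states.

- **Reward states.** For $j\le d$, the states $g_j^+$ and $g_j^-$ are absorbing, with features $e_j$ and $-e_j$. All other states have feature zero.
- **Rooms.** For $j\le M$, room $j$ leads to $g_j^+$ if the first action bit is 1, and to $g_j^-$ otherwise.
- **Gates.** Fix a polynomial-size circuit of NOT and OR gates that computes $w$ from $(z,z')$. We represent each wire by a pair of states $(u^1,u^0)$. The difference $V(u^1)-V(u^0)$ will be positive when the wire is 1 and negative when it is 0. Inputs are the pairs $(g_j^+,g_j^-)$, and NOT swaps a pair. For the OR of wires $u$ and $v$, add states $o^1$ and $o^0$. At $o^1$, the first action bit chooses between an equal mixture of $u^1,v^0$ and an equal mixture of $v^1,u^0$. The state $o^0$ leads to an equal mixture of $u^0,v^0$. This gives the required sign, since
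$$V(o^1)-V(o^0)=\tfrac\gamma2\max\{V(u^1)-V(u^0),\,V(v^1)-V(v^0)\}.$$
- **Hints.** Each block, with output wires $u_1,\dots,u_q$, has one hint state. Under action $a$, the agent stays there with probability $1-\eta$. Otherwise it moves to $u_i^{a_i}$ for a uniformly random $i$. The unique optimal action is the block itself.

The initial distribution gives mass $\frac14$ to the head hints, $\frac14$ to the body hints, $\alpha$ to the rooms, and $\frac12-\alpha$ to the states $g_j^\pm$ with $j\le M$. It is uniform within each group.

Starting from a hint, any policy has occupancy at most $\eta/\alpha$ outside that hint. Consequently, a policy with room choices $\hat z$ has

$$\mathrm{EVD}=\frac{2\gamma\alpha}M\sum_{j\le M}\mathbb E\big[|\theta_j^\star|\,\mathbf 1\{\hat z_j\ne z_j\}\big]+o(1).\tag{9}$$

*Part 1.* For large $q$ and every $\theta^\star$, each body hint has occupancy at least $1/(5m)$. It is missed by $35m$ demonstrations with probability at most $e^{-7}$. Each of the $2\lceil m^{1/4}\rceil$ head hints has occupancy at least $1/(10\lceil m^{1/4}\rceil)$, so all heads are seen with probability $1-o(1)$. If the heads and the body containing bit $j$ are seen, the posterior determines $z_j$. By (9), its EVD is at most $10e^{-7}\varepsilon+o(1)<\varepsilon/100$.

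*Part 2.* The expert's occupancy is within total variation $\eta/\alpha$ of the following law $\nu_{w,z}$.

- Each hint keeps its initial mass, with its block as the action.
- Room $j$ has mass $\alpha^2/M$, with action $(z_j,0,\dots,0)$.
- Each $g_j^\pm$ with $j\le M$ keeps its initial mass, and the one selected by $z_j$ gains $\gamma\alpha/M$. The action is zero.

Drawing the demonstrations from $\nu_{w,z}$ changes (9) by $o(1)$. The magnitudes $|\theta_j^\star|$ are then independent of $z$ and the data. So (9) becomes $2\gamma\alpha\kappa p+o(1)$, where $p$ is the probability of error in a uniformly chosen room.

Next replace $\mathcal G(z')$ by a uniform string. Given this string, a polynomial-size circuit can simulate the whole experiment with negligible error. Pseudorandomness therefore implies that $p$ changes by $o(1)$. After the replacement, $w$ is independent of $z$.

Fix $w$ and all bits of $z$ except $z_j$. Each $g_j^\pm$ has mass at least $1/(8M)$. The two possible laws $\nu,\nu'$ thus satisfy

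$$\sum\big(\sqrt\nu-\sqrt{\nu'}\big)^2\le\frac{2\alpha^2}M+2\cdot\frac{(\alpha/M)^2}{4/(8M)}=\frac{6\alpha^2}M.$$

This squared Hellinger distance is subadditive over products, and its square root bounds total variation. Since $N\le M/(24\alpha^2)$, the two laws of the dataset are at total variation distance at most $\frac12$. Every test between them errs with probability at least $\frac14$. Hence the EVD is at least $\gamma\alpha\kappa/2-o(1)\ge\frac32\varepsilon-o(1)$.

*Part 3.* Draw an independent $Z\sim\Pi$. Obtain $x$ from $X$ by switching each room $j$ in which $Z_j$ and $\theta_j^\star$ have opposite signs. Then

$$\mathbb E\langle Z,x-X\rangle=\gamma\alpha\kappa\ge3\varepsilon,\qquad\|x-X\|^2=2\gamma^2\alpha^2/M.$$

Inequality (5) gives $d_\varepsilon\ge2\kappa^2M/9\ge M/72$. □

Parts 1 and 3 show that $O(d_\varepsilon/b)$ demonstrations can suffice. They do not use pseudorandomness, so the lower bound of Theorem 4.5 is attained unconditionally.

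If we instead set $\eta=0$, the hints carry no information, and the testing argument in part 2 applies to every method. Reaching EVD $\varepsilon$ then takes $\Omega(M/\varepsilon^2)$ demonstrations, while $d_{\varepsilon/3}\le d\le2M$. The upper bound is therefore also attained, up to logarithms.

## 6 Discussion and Conclusion

We have shown that, for Gaussian and uniform priors, one geometric quantity bounds from both sides the number of demonstrations that the exact Bayesian IRL posterior needs in a known environment. The same quantity controls feature matching. Measured by the prior-averaged EVD of its samples, and allowing a constant factor in accuracy, the true likelihood saves at most a factor $\widetilde O(b/\varepsilon^2)$ in demonstrations. If one-way functions secure against circuits exist, no efficient method realizes this saving in all environments. That includes methods that learn the likelihood from training tasks.

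Several questions remain. We match the performance of posterior samples, and we do not approximate the posterior itself. We make no comparison with the policy that is optimal for the posterior mean, which can outperform posterior samples. Our algorithms require forward solves, so offline clinical data with unknown dynamics need further ideas. It would also be useful to remove the logarithm in Theorem 4.4 and to treat all log-concave priors.

## A Appendix

### A.1 Talagrand's transport inequality

For every probability measure $\nu$ on $\mathbb R^d$, there is a coupling of $\theta\sim\nu$ and $Z\sim\mathcal N(0,I_d)$ with $\mathbb E|\theta-Z|^2\le2\,\mathrm{KL}(\nu,\mathcal N(0,I_d))$ [20].

The same inequality holds for our uniform prior. It is the image of the Gaussian under the coordinatewise map $\Phi-\frac12$, where $\Phi$ is the normal distribution function. This map is 1-Lipschitz, and it preserves KL divergence because it is injective.

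To obtain (4), couple $\mathrm{Law}(\theta^\star\mid V=v)$ optimally with $\Pi$ for each $v$. The conditional law of $Z$ is then $\Pi$ for every $v$, and the mean KL divergence is $I(\theta^\star;V)$.

### A.2 The I-MMSE identity

Let $U$ be a bounded random vector and $G$ an independent standard Gaussian vector. The identity of [7], written in terms of the noise level, states that

$$I(U;U+\sigma G)=\int_\sigma^\infty\big\|U-\mathbb E[U\mid U+vG]\big\|^2\,\frac{dv}{v^3}.$$

### A.3 The Frank–Wolfe estimate

Let $f(x)=|x-y|^2/2$, $e_t=f(x_t)-\min_Kf$, and $c_t=2/(t+2)$. The point $x(\theta_t)$ minimizes $\langle\nabla f(x_t),\cdot\rangle$ over $K$, and $|x(\theta_t)-x_t|\le2$. Convexity gives $e_{t+1}\le(1-c_t)e_t+2c_t^2$. Since $c_0=1$, induction gives $x_t\in K$ and $e_t\le8/(t+2)$ for $t\ge1$. Strong convexity gives $|x_N-P_K(y)|^2\le2e_N$, which proves (3).

### A.4 Pseudorandom generators

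Suppose that one-way functions secure against polynomial-size circuits exist. Then, for every polynomial output length, there is a polynomial-time generator whose output on a uniform $\lambda$-bit seed cannot be distinguished from uniform, with non-negligible advantage, by any polynomial-size circuit family [8]. Truncating the output preserves this property.
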